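# AN ELEMENTARY PROOF OF THE YE–YE NECESSARY OPTIMALITY CONDITIONS FOR OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the Kuhn-Tucker type theorem of Ye and Ye (1997). The problem is finite dimensional, with a locally Lipschitz objective and a variational inequality given by a continuously differentiable map on a fixed closed convex set. All four constraint qualifications of that theorem are covered: pseudo upper-Lipschitz continuity, local strong monotonicity, absence of nonzero abnormal multipliers (for a closed parameter set), and a rank condition (for a free parameter). The multipliers come from a single penalty function built from three distances. No calculus rule for subgradients, normal cones or coderivatives is quoted. Regularity of the objective is needed only to pass to partial subgradients.

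*Key words.* Variational inequality constraints, necessary optimality conditions, coderivatives, calmness, quadratic penalty.

## 1. Introduction.

Let $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$ be given, let $\Omega_1\subset R^n$ be nonempty, and let $\Omega_2\subset R^m$ be nonempty, closed and convex. We consider the *optimization problem with variational inequality constraints*

$$\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1,\ y\in S(x),$$

where

$$S(x):=\{y\in\Omega_2:\langle F(x,y),y-y'\rangle\ge 0\ \ \forall y'\in\Omega_2\}.$$

Write $N(y,\Omega_2)$ for the normal cone of convex analysis, taken to be empty if $y\notin\Omega_2$, and $N_{\Omega_2}$ for the map $y\mapsto N(y,\Omega_2)$. Then $y\in S(x)$ means $F(x,y)\in N(y,\Omega_2)$. Hence the feasible set is $\Sigma(0)$, where

$$\Sigma(v):=\{(x,y)\in\Omega_1\times R^m: v\in -F(x,y)+N(y,\Omega_2)\}.$$

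The main result of Ye and Ye (1997), their Theorem 3.2, is a multiplier rule for (OPVIC) in terms of the coderivative of $N_{\Omega_2}$. It assumes that $f$ is Lipschitz and regular, that $F$ is continuously differentiable, and that one of four constraint qualifications holds. It builds on Zhang (1994) and was extended by Ye (2000). The original proof combines an exact penalty with a nonsmooth Fermat rule, the intersection rule for limiting normals, a sum rule for coderivatives, and Mordukhovich's criterion for pseudo-Lipschitz continuity. The theorem can now also be derived from the calculus of calm maps (see Henrion, Jourani and Outrata 2002, Ioffe and Outrata 2008, Benko and Mehlitz 2022). The work is then contained in the calculus rules.

A more direct approach to multiplier rules is the quadratic penalty (see McShane 1973, the metric approximations of Mordukhovich 1976, and Theorem 6.14 of Rockafellar and Wets 1998). The argument closest to ours that we know is in Theorem 3.2 and Lemma 3.4 of Mehlitz (2020), where penalization yields either a multiplier or a nonzero abnormal multiplier. That argument invokes the sum rule for limiting subgradients, and the calm case is quoted there from earlier work. A variant with slack variables, Proposition 2.5 of De Marchi, Jia, Kanzow and Mehlitz (2023), also uses subdifferential calculus. Elementary proofs exist for smooth problems with convex conic constraints (Haeser and dos Santos 2024) and with complementarity constraints (Harder 2021). They do not cover a nonsmooth $f$ or general sets $\Omega_1$ and $\Omega_2$.

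In this paper we prove the whole theorem from the definitions. Given a solution $(\bar x,\bar y)$, we minimize over a small ball the function

$$\alpha+\|(x,y)-(\bar x,\bar y)\|^2+\frac k2\Big[d_{\operatorname{epi}f}(x,y,\alpha)^2+d_{\Omega_1}(x)^2+d_{\operatorname{gph}N_{\Omega_2}}(y,F(x,y))^2\Big],$$

where $d_\Omega$ is the distance to $\Omega$. Every nonsmooth object of the problem, the objective included, enters only through a distance. Once nearest points are fixed, the function to be minimized is differentiable. Its gradient vanishes, and this equation is already the multiplier rule in approximate form. The constraint qualifications then keep its terms bounded. Besides compactness and ordinary differentiation, we use only the projection onto a convex set and the contraction principle.

The individual devices are known. The penalty and the normalization of unbounded multipliers come from the works just cited, and the passage to the epigraph is standard. Lemma 3.1 is the contraction argument of Lions and Stampacchia (1967), used with parameters by Dafermos (1988). Lemma 3.2 is a form of exact penalization (see Clarke 1983 and Lemma 3.1 of Ye and Ye 1997). That calmness bounds multipliers is also familiar (see, e.g., Benko 2021). Our contribution is to arrange these devices so that one minimization serves all four cases and no generalized calculus remains to be proved or quoted.

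Section 2 collects the definitions and three immediate consequences of them. The theorem is stated and proved in §3. In §4 we apply it to bilevel problems with a convex linear quadratic lower level and a polyhedral parameter set.

## 2. Preliminaries.

We use the definitions of Ye and Ye (1997). Norms are Euclidean and $B$ is the closed unit ball.

DEFINITION 2.1. For a nonempty set $\Omega\subset R^n$ and $p\in\operatorname{cl}\Omega$, the proximal and limiting normal cones are

$$N^\pi(p,\Omega):=\{\xi:\exists M>0\ \text{ with }\ \langle\xi,p'-p\rangle\le M\|p'-p\|^2\ \ \forall p'\in\Omega\},$$

$$N(p,\Omega):=\{\lim_{k\to\infty}\xi_k:\ \xi_k\in N^\pi(p_k,\Omega),\ p_k\in\operatorname{cl}\Omega,\ p_k\to p\}.$$

DEFINITION 2.2. Let $f$ be Lipschitz near $\bar z$. Its set of limiting subgradients is

$$\partial f(\bar z):=\{\xi:(\xi,-1)\in N((\bar z,f(\bar z)),\operatorname{epi}f)\}.$$

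We call $f$ regular at $\bar z$ if the proximal and limiting normal cones to $\operatorname{epi}f$ agree at $(\bar z,f(\bar z))$. For $\bar z=(\bar x,\bar y)$ we put $\partial_xf(\bar z):=\partial[f(\cdot,\bar y)](\bar x)$ and $\partial_yf(\bar z):=\partial[f(\bar x,\cdot)](\bar y)$.

DEFINITION 2.3. The coderivative of a set-valued map $\Phi$ at $(\bar y,\bar w)\in\operatorname{gph}\Phi$ is given by

$$D^*\Phi(\bar y,\bar w)(\eta):=\{\theta:(\theta,-\eta)\in N((\bar y,\bar w),\operatorname{gph}\Phi)\}.$$

DEFINITION 2.4. The map $\Sigma$ is pseudo upper-Lipschitz continuous (or calm) at $(0,\bar z)\in\operatorname{gph}\Sigma$ if there are $\mu\ge0$ and a neighborhood $V$ of $\bar z$ such that

$$\Sigma(v)\cap V\subset\Sigma(0)+\mu\|v\|B\qquad\text{for all } v \text{ near } 0.$$

PROPOSITION 2.1. (i) *If $p$ is a nearest point to $q$ in $\operatorname{cl}\Omega$, then $q-p\in N^\pi(p,\Omega)$.*

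(ii) *If $f$ is Lipschitz with constant $L$ near $u$ and $(\xi,-1)\in N^\pi((u,\beta),\operatorname{epi}f)$, then $\|\xi\|\le L$.*

(iii) *If $f$ is Lipschitz near $\bar z=(\bar x,\bar y)$ and regular at $\bar z$, then $\partial f(\bar z)\subset\partial_xf(\bar z)\times\partial_yf(\bar z)$.*

PROOF. (i) For $p'\in\Omega$, expanding $\|q-p\|^2\le\|q-p'\|^2$ gives $\langle q-p,p'-p\rangle\le\frac12\|p'-p\|^2$.

(ii) By continuity $\beta\ge f(u)$, so $(u+t\xi,\beta+tL\|\xi\|)\in\operatorname{epi}f$ for small $t>0$. The proximal normal inequality gives $t\|\xi\|^2-tL\|\xi\|\le Mt^2(1+L^2)\|\xi\|^2$. Divide by $t$ and let $t\downarrow0$.

(iii) If $\xi\in\partial f(\bar z)$, then $(\xi,-1)$ is a proximal normal by regularity. Restrict its defining inequality first to points with $y=\bar y$ and then to points with $x=\bar x$. □

Let $\Pi$ be the projection onto $\Omega_2$. Recall that $\Pi$ is nonexpansive and that, for any $t>0$,

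$$w\in N(y,\Omega_2)\iff y=\Pi(y+tw).\tag{1}$$

In particular $\operatorname{gph}N_{\Omega_2}$ is closed.

## 3. Necessary optimality conditions.

Throughout this section $z=(x,y)$. The following statement contains Theorem 3.2 of Ye and Ye (1997).

THEOREM 3.1. *Let $\Omega_2$ be closed and convex and let $\bar z=(\bar x,\bar y)$ be a local solution of (OPVIC). Let $f$ be Lipschitz and $F$ continuously differentiable near $\bar z$. Suppose that one of the following holds:*

(a) *$\Sigma$ is pseudo upper-Lipschitz continuous at $(0,\bar z)$.*

(b) *There are $\delta>0$ and neighborhoods $U_1$ of $\bar x$ and $U_2$ of $\bar y$ such that*

$$\langle -F(x,y)+F(x,y'),y-y'\rangle\ge\delta\|y-y'\|^2\qquad\forall x\in U_1\cap\Omega_1,\ \ y,y'\in U_2\cap\Omega_2.$$

(c) *$\Omega_1$ is closed, and $\eta=0$ is the only solution of*

$$0\in-\nabla_xF(\bar z)^\top\eta+N(\bar x,\Omega_1),\qquad 0\in-\nabla_yF(\bar z)^\top\eta+D^*N_{\Omega_2}(\bar y,F(\bar z))(\eta).$$

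(d) *$\Omega_1=R^n$ and $\nabla_xF(\bar z)$ has rank $m$.*

*Then there exist $\xi=(\xi_x,\xi_y)\in\partial f(\bar z)$ and $\eta\in R^m$ such that*

$$\begin{aligned}0&\in\xi_x-\nabla_xF(\bar z)^\top\eta+N(\bar x,\Omega_1),\\ 0&\in\xi_y-\nabla_yF(\bar z)^\top\eta+D^*N_{\Omega_2}(\bar y,F(\bar z))(\eta).\end{aligned}\tag{2}$$

*If $f$ is also regular at $\bar z$, then $\xi_x\in\partial_xf(\bar z)$ and $\xi_y\in\partial_yf(\bar z)$.*

Subtracting a constant, we assume $f(\bar z)=0$. Fix a closed ball $W$ centered at $\bar z$ on which $F$ is continuously differentiable, $f$ and $F$ are Lipschitz with constant $L$, and $f\ge0$ at all feasible points. Put

$$D:=\operatorname{epi}f\times\Omega_1\times\operatorname{gph}N_{\Omega_2},\qquad G(z,\alpha):=\big((z,\alpha),\ x,\ (y,F(z))\big),$$

and $d(z,\alpha):=d_D(G(z,\alpha))$. The point $\bar p:=G(\bar z,0)$ belongs to $D$.

Two lemmas, under the standing assumptions of the theorem, prepare cases (a) and (b).

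LEMMA 3.1. (b) *implies* (a).

PROOF. We may take $L>\delta$. Put $t:=\delta/L^2$ and $c:=(1-\delta^2/L^2)^{1/2}<1$. Choose $\rho>0$ with $(\bar x+\rho B)\times(\bar y+\rho B)\subset W\cap(U_1\times U_2)$, and let $Y:=\Omega_2\cap(\bar y+\rho B)$.

Fix $x\in\Omega_1$ with $\|x-\bar x\|\le(1-c)\rho$ and define $T(y):=\Pi(y+tF(x,y))$. For $y,y'\in Y$, (b) gives

$$\|T(y)-T(y')\|^2\le(1-2t\delta+t^2L^2)\|y-y'\|^2=c^2\|y-y'\|^2.$$

By (1), $\bar y=\Pi(\bar y+tF(\bar z))$, so $\|T(\bar y)-\bar y\|\le tL\|x-\bar x\|\le(1-c)\rho$. Thus $T$ is a contraction of $Y$ into itself. Its fixed point $y^*$ satisfies $(x,y^*)\in\Sigma(0)$ by (1).

If $(x,y)\in\Sigma(v)$ and $\|y-\bar y\|\le\rho$, then $y\in Y$ and $y=\Pi(y+tF(x,y)+tv)$. Hence

$$\|y-y^*\|\le\|y-T(y)\|+\|T(y)-T(y^*)\|\le t\|v\|+c\|y-y^*\|.$$

This is (a) with $\mu=t/(1-c)$. □

LEMMA 3.2. *Under* (a) *there is $r>0$ such that*

$$\alpha+r\,d(z,\alpha)\ge0\qquad\text{for all }(z,\alpha)\text{ near }(\bar z,0).\tag{3}$$

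PROOF. Since $\bar p\in D$, the number $d(z,\alpha)$ is the infimum of $e:=\|G(z,\alpha)-p\|$ over those $p=((u,\beta),x',(y',w))\in D$ for which $e\le\|G(z,\alpha)-\bar p\|$. For such $p$, the number $e$ is uniformly small when $(z,\alpha)$ is near $(\bar z,0)$. So all points used below lie in $W$ and in the neighborhoods given by (a).

Both $u$ and $z':=(x',y')$ are within $e$ of $z$. Moreover $z'\in\Sigma(v)$ for $v:=w-F(z')$, and $\|v\|\le(1+L)e$. By (a) there is a feasible $z^*$ with $\|z^*-z'\|\le\mu(1+L)e$. Then $\|z^*-u\|\le\kappa e$, where $\kappa:=2+\mu(1+L)$. Since $f(u)\le\beta\le\alpha+e$,

$$0\le f(z^*)\le f(u)+L\kappa e\le\alpha+(1+L\kappa)e.$$

Take the infimum over $p$. □

PROOF OF THEOREM 3.1. Condition (d) implies (c), because $N(\bar x,R^n)=\{0\}$ and $\nabla_xF(\bar z)^\top$ is injective. By Lemma 3.1 we may therefore assume (a) or (c).

*Step 1. Penalization.* On a small closed ball $K\subset\operatorname{int}W\times R$ centered at $(\bar z,0)$ we have

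$$d(z,\alpha)=0\ \Longrightarrow\ \alpha\ge0.\tag{4}$$

Under (a), choose $K$ so that (3) holds on it. Under (c), both $\Omega_1$ and $\operatorname{gph}N_{\Omega_2}$ are closed, so $d(z,\alpha)=0$ implies that $z$ is feasible and $\alpha\ge f(z)\ge0$.

For $k=1,2,\dots$, let $(z_k,\alpha_k)$ minimize the continuous function $\alpha+\|z-\bar z\|^2+\frac k2d(z,\alpha)^2$ over $K$, and put $d_k:=d(z_k,\alpha_k)$. Comparison with $(\bar z,0)$ gives

$$\alpha_k+\|z_k-\bar z\|^2+\tfrac k2d_k^2\le0.\tag{5}$$

Hence $d_k\to0$, and every cluster point $(z,\alpha)$ satisfies $d(z,\alpha)=0$ and $\alpha+\|z-\bar z\|^2\le0$. By (4) it equals $(\bar z,0)$. So $(z_k,\alpha_k)\to(\bar z,0)$.

*Step 2. Differentiation.* Let $p_k$ be a nearest point to $G(z_k,\alpha_k)$ in $\operatorname{cl}D$. Then $p_k\to\bar p$. Write

$$\lambda_k:=k\big(G(z_k,\alpha_k)-p_k\big)=\big((\xi_k,-\tau_k),\ \zeta_k,\ (\theta_k,-\eta_k)\big).$$

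A nearest point in a product consists of nearest points in the factors. By Proposition 2.1(i), the three blocks of $\lambda_k$ are therefore proximal normals to $\operatorname{epi}f$, $\Omega_1$ and $\operatorname{gph}N_{\Omega_2}$, at the corresponding blocks of $p_k$.

We have $d(z,\alpha)\le\|G(z,\alpha)-p_k\|$, with equality at $(z_k,\alpha_k)$. So $(z_k,\alpha_k)$ also minimizes the differentiable function

$$\alpha+\|z-\bar z\|^2+\tfrac k2\|G(z,\alpha)-p_k\|^2$$

over $K$. For large $k$ this point is interior to $K$, and the gradient vanishes there:

$$\tau_k=1,\qquad \xi_k+(\zeta_k,\theta_k)-\nabla F(z_k)^\top\eta_k=-2(z_k-\bar z).\tag{6}$$

*Step 3. The sequence $\lambda_k$ is bounded.* Under (a), inequalities (5) and (3) give $\frac k2d_k^2\le-\alpha_k\le rd_k$. Hence $\|\lambda_k\|=kd_k\le2r$.

Under (c), Proposition 2.1(ii) gives $\|\xi_k\|\le L$ for large $k$, so by (6) it suffices to bound $\eta_k$. If $\eta_k$ is unbounded, then along a subsequence $\|\eta_k\|\to\infty$ and $\eta_k/\|\eta_k\|$ tends to a unit vector $\eta$. By (6), $(\zeta_k,\theta_k)/\|\eta_k\|\to\nabla F(\bar z)^\top\eta$. Definition 2.1 then yields

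$$\nabla_xF(\bar z)^\top\eta\in N(\bar x,\Omega_1),\qquad(\nabla_yF(\bar z)^\top\eta,-\eta)\in N((\bar y,F(\bar z)),\operatorname{gph}N_{\Omega_2}),$$

contrary to (c).

*Step 4. The limit.* Along a subsequence, $\lambda_k\to((\xi,-1),\zeta,(\theta,-\eta))$. By Definitions 2.1–2.3,

$$\xi\in\partial f(\bar z),\qquad\zeta\in N(\bar x,\Omega_1),\qquad\theta\in D^*N_{\Omega_2}(\bar y,F(\bar z))(\eta).$$

In the limit (6) becomes $\xi+(\zeta,\theta)-\nabla F(\bar z)^\top\eta=0$, which gives (2). The last assertion of the theorem is Proposition 2.1(iii). □

REMARK 3.1. As in the original statement, $\Omega_1$ need not be closed in cases (a) and (b). This costs nothing, because (3) involves $\Omega_1$ only through a distance. Our condition (b) is slightly weaker than the original one, in which $y'$ ranges over all of $\Omega_2$. The original conclusion reads "$\eta\in rB$ for some $r>0$," which places no restriction on $\eta$. We do not pursue the explicit multiplier bound in the auxiliary Theorem 3.1 of Ye and Ye (1997), which is not part of their Theorem 3.2.

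REMARK 3.2. The variables $(z,\alpha)$ are unconstrained in Step 2, so the ordinary gradient equation (6) takes the place of the sum, chain and intersection rules. The normals come from nearest points, so no comparison of Fréchet and proximal normals is needed, even though $F$ is only $C^1$. Case (c) is settled directly, without a criterion for pseudo-Lipschitz continuity.

## 4. Applications to bilevel programming problems.

Let (BP) be the problem of minimizing $f(x,y)$ over all $x\in\Omega_1$ and all solutions $y$ of

$$(\mathrm{QP}_x)\qquad\min_y\ \langle y,Px+q\rangle+\tfrac12\langle y,Qy\rangle\quad\text{s.t. } Ax+Cy\le b,$$

where $Q$ is symmetric positive semidefinite and $b\in R^s$. We recover Corollary 4.1 of Ye and Ye (1997), with an explicit assumption on $\Omega_1$.

COROLLARY 4.1. *Let $\Omega_1$ be a finite union of polyhedral convex sets. Let $(\bar x,\bar y)$ be a local solution of (BP) near which $f$ is Lipschitz, and let $\bar u$ be a Kuhn-Tucker multiplier of $(\mathrm{QP}_{\bar x})$ at $\bar y$. Then there exist $(\xi_x,\xi_y)\in\partial f(\bar x,\bar y)$, $\eta_1\in R^m$ and $\eta_2\in R^s$ such that*

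$$0\in\xi_x+P^\top\eta_1-A^\top\eta_2+N(\bar x,\Omega_1),\qquad 0=\xi_y+Q\eta_1-C^\top\eta_2,$$

$$(-C\eta_1,-\eta_2)\in N\big((\bar u,A\bar x+C\bar y-b),\operatorname{gph}N_{R^s_+}\big).$$

PROOF. The Kuhn-Tucker conditions characterize the solutions of $(\mathrm{QP}_x)$. So $(\bar x,(\bar y,\bar u))$ is a local solution of (OPVIC) with $\Omega_2=R^m\times R^s_+$ and

$$F(x,y,u)=\big(-(Qy+Px+q+C^\top u),\ Ax+Cy-b\big).$$

The graph of $\Sigma$ is a finite union of polyhedral convex sets. By Proposition 1 of Robinson (1981), any map with such a graph satisfies $\Sigma(v)\subset\Sigma(0)+\mu\|v\|B$ for some $\mu$ and all $v$ near $0$. Thus (a) holds.

The objective does not depend on $u$, so its subgradients are the vectors $(\xi_x,\xi_y,0)$ with $(\xi_x,\xi_y)\in\partial f(\bar x,\bar y)$. Up to the order of coordinates, $\operatorname{gph}N_{\Omega_2}=R^m\times\{0\}\times\operatorname{gph}N_{R^s_+}$. The three assertions are now the $x$, $y$ and $u$ components of (2). □

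EXAMPLE 4.1. The corollary fails for general closed convex $\Omega_1$. Take $\Omega_1=\{x\in R^2:x_2\ge x_1^2\}$ and $f(x,y)=x_1$, and let the lower level minimize $\frac12y^2$ subject to $x_2\le0$. The origin is the only feasible point. The first inclusion would read $0\in(1,-\eta_2)+\{0\}\times(-\infty,0]$, which is impossible.
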